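# Overtaking Asymptotically Efficient Rules in Multiarmed Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Setup

Consider $N$ independent arms. Arm $j$ yields iid rewards $X^j(1),X^j(2),\dots$ with density $f(x,\theta_j)$ with respect to a measure $\nu$. Its mean $\mu(\theta_j)$ increases with $\theta_j$. The configuration $C=(\theta_1,\dots,\theta_N)\in\mathbb R^N$ is unknown.

Fix $1\le m<N$. At each time a rule $\Phi$ picks $m$ distinct arms and observes the next reward of each. It may use past observations and independent randomization. Write $T^j(t)$ for the number of selections of arm $j$ up to time $t$.

Let $\theta^*$ be the $m$th largest parameter in $C$. Arm $j$ is a *worst* arm if $\theta_j<\theta^*$, and its gap is $\Delta_j=\mu(\theta^*)-\mu(\theta_j)$. Let $A(C)$ be the set of the other arms. Call $C$ *proper* if it has a worst arm, as it does whenever its parameters are distinct. The regret relative to an optimal set of $m$ arms is

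$$R(t,C,\Phi)=\sum_{\theta_i>\theta^*}[\mu(\theta_i)-\mu(\theta^*)]\,E[t-T^i(t)]+\sum_{j\text{ worst}}\Delta_j\,ET^j(t).\tag{1}$$

Anantharam and Varaiya [1] observe that no rule minimizes (1) for all $t$ and $C$. They propose to retain every $C$ and to weaken the demand on $t$. This leads them to the *uniformly good* rules, those with regret $o(t^\alpha)$ for every $\alpha>0$ and every $C$. Such rules satisfy

$$\liminf_{t\to\infty}\frac{R(t,C,\Phi)}{\log t}\ge c(C):=\sum_{j\text{ worst}}\frac{\Delta_j}{I(\theta_j,\theta^*)},\tag{2}$$

where $I$ is the Kullback–Leibler number. A rule is *asymptotically efficient* if $R(t,C,\Phi)/\log t\to c(C)$ for every $C$.

The most literal weakening of "for all $t$" is "for all large $t$", and it discriminates more finely than (2). Say that $\Psi$ *overtakes* $\Phi$ if

$$R(t,C,\Phi)-R(t,C,\Psi)\to\infty\quad\text{for every proper }C.$$

Is there a uniformly good rule that cannot be overtaken?

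We show that there is none, for families that are log-concave in the parameter and satisfy conditions B1–B3 below. We obtain this from a lower bound that identifies the possible remainders in (2), together with a rule that attains it. An example then shows that the improvement, which is always available additively, need not be available as a constant factor in the remainder.

## The remainder in the regret bound

Lai and Robbins [7] proved (2) and attained it for $m=1$. The extension to $m>1$ is in [1,2], and a recent criterion for attainability in general reward classes is in [11]. Less is known about the *saving*

$$S(t,C,\Phi)=c(C)\log t-R(t,C,\Phi).$$

For $m=1$ and bounded rewards, particular rules save an amount of order $\log\log t$ [4,6]. Garivier, Ménard and Stoltz [5] bound the saving by $O(\log\log t)$ in regular models, but only for rules that obey $ET^j(t)\le \text{const}\cdot\Delta_j^{-2}\log t$ uniformly in $C$. Salomon, Audibert and El Alaoui [10] show that one cannot always match the better of two rules when rules that are not uniformly good are admitted. Our concern is the whole class of uniformly good rules.

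We assume the following throughout.

B1. $\mu(\theta)$ is continuous and strictly increasing on $\mathbb R$.

B2. $f(x,\theta)>0$, and $\log f(x,\theta)$ is concave in $\theta$.

B3. $E_\theta\big[\log^2\big(f(X,\theta)/f(X,\lambda)\big)\big]$ is bounded on bounded sets of $(\theta,\lambda)$.

[Note: These imply A1–A5 of [1], and B3 takes the place of the moment condition A6. They hold for the Gaussian and double exponential location families, and for the Bernoulli and Poisson families in their natural parameters.]

A **clock** $G$ assigns to each set $A$ of arms with $m\le|A|<N$, and each $t\ge1$, a statistic $G_A(t)$ of the first $t$ rewards of the arms in $A$. We require that $G_A(t)$ be nondecreasing in $t$, that $0\le G_A(t)\le\log t$, and that

$$E_Ce^{-G_A(t)}=O(t^{-1+\alpha})\quad\text{for every }\alpha>0\text{ and every }C.\tag{3}$$

The simplest clock is $\log t$. In general, $e^{-G_A(t)}$ is a significance level, chosen from the rewards in $A$, at which the other arms are tested.

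**Theorem 1.** Suppose B1–B3 hold. For every uniformly good rule $\Phi$ there is a clock $G$ such that, at every proper $C$,

$$R(t,C,\Phi)\ge c(C)\,E_CG_{A(C)}(t)\quad\text{for all large }t.\tag{4}$$

Jensen's inequality and (3) give $E_CG_A(t)\sim\log t$, so (4) contains (2). There is no error term in (4), and the parameters of the worst arms enter only through $c(C)$.

We now build a rule from a clock. Let $\hat\theta^i_k$ be the smallest maximizer over $[-k,k]$ of the likelihood of the first $2^k$ rewards of arm $i$. Lemma 1 supplies a nonincreasing sequence $\varepsilon_k\to0$ in $(0,1]$ such that, for all large $k$,

$$P_\theta\{|\hat\theta_k-\theta|>\varepsilon_k\}\le4^{-k}\quad\text{whenever }|\theta|\le1/\varepsilon_k.\tag{5}$$

Let $\tilde\theta_A(k)$ be the $m$th largest of the $\hat\theta^i_k$, $i\in A$, minus $\varepsilon_k$. Put $x_k=k\log2$ and

$$b_{k,A}(u)=\max\Big\{G_A(2^k),\ \frac{1+u^2}{2+u^2}\,x_k\Big\}+4\log k.$$

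For $j\notin A$, let $\tau(k,A,j)$ be the first $n\ge1$, if any, such that

$$\sum_{a=1}^n\log\frac{f(X^j(a),\tilde\theta_A(k)-u)}{f(X^j(a),\tilde\theta_A(k))}\ge b_{k,A}(u)\quad\text{for some }u\in\Big\{\frac1k,\frac2k,\dots,k\Big\}.\tag{6}$$

This is a discrete version of the one-sided likelihood test of [1], with the clock in its threshold.

The rule $\Psi(G)$ first selects every arm at least twice and puts $A_1=\{1,\dots,N\}$. Stage $k\ge1$ starts with a set $A_k$ of at least $m$ arms, each observed at least $2^k$ times. It has three steps.

1. Take each $j\notin A_k$ in turn. Select it, together with the $m-1$ arms of $A_k$ having the largest $\hat\theta_k^i$, until it has at least $\min\{\tau(k,A_k,j),2^k\}$ observations in all. This may need no new selection. Dismiss $j$ from this stage if $\tau(k,A_k,j)\le2^k$.

2. Rank all arms that were not dismissed by $\hat\theta^i_k$, breaking ties by label. Let $A_{k+1}$ consist of those whose estimate is at least the $m$th largest estimate minus $2\varepsilon_k$.

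3. For each $j\in A_{k+1}$, select the following set $2^k$ times: the first $m$ arms of the ranking if $j$ is among them, and otherwise the first $m-1$ arms and $j$.

From now on $\kappa(t)$ denotes an arbitrary nonnegative function that is $o(\log t)$.

**Theorem 2.** Suppose B1–B3 hold. For every clock $G$ and every $\kappa$ there is a clock $G'$ such that $\Psi=\Psi(G')$ is asymptotically efficient and, at every proper $C$,

$$R(t,C,\Psi)\le c(C)\,E_CG_{A(C)}(t)-\kappa(t)\quad\text{for all large }t.$$

At every other $C$ its regret is bounded.

Thus a function of $(t,C)$ eventually bounds the regret of some uniformly good rule at every proper $C$ if and only if it eventually bounds the right side of (4), at every proper $C$, for some clock. The theorems also answer our question.

**Corollary.** Suppose B1–B3 hold. Given $\kappa$ and uniformly good rules $\Phi_1,\Phi_2,\dots$, there is one asymptotically efficient rule $\Psi$ such that, for every $i$ and every proper $C$,

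$$R(t,C,\Psi)\le R(t,C,\Phi_i)-\kappa(t)\quad\text{for all }t\ge t_0(i,C).$$

In particular, every uniformly good rule is overtaken by an asymptotically efficient one.

Since any $o(\log t)$ can be added to the saving, one might expect that the saving can also be doubled. This is false.

**Theorem 3.** Suppose B1–B3 hold. There is an asymptotically efficient rule $\Phi^*$, with $S(t,C,\Phi^*)\to\infty$ at every proper $C$, such that every uniformly good $\Psi$ satisfies

$$\liminf_{t\to\infty}\frac{S(t,C,\Psi)}{S(t,C,\Phi^*)}\le1\tag{7}$$

for all $C$ outside a meagre set depending on $\Psi$.

Theorem 2 with the clock $\log t$ gives a rule that eventually saves $2\kappa(t)$. By (7), for every $\kappa$ the single rule $\Phi^*$ therefore saves at least $\kappa(t)$ infinitely often, at all $C$ outside a meagre set. So there is no general lower bound $c(C)\log t-\kappa(t)$, even if $\kappa$ may depend on the rule. In particular, deterministic clocks do not suffice in Theorem 1.

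[Remark: The proof of Theorem 1 applies the usual change of measure conditionally on the rewards in $A$. Reusing the conditional error probability of a given procedure is an idea from adaptive clinical trials [9]. The Corollary resembles Blum's speed-up theorem [3], and the example is in the spirit of Hodges' superefficient estimator.]

## Three lemmas

Write $\rho(\theta,\lambda)=\int\sqrt{f(x,\theta)f(x,\lambda)}\,\nu(dx)$, and let $L_n$ be the likelihood of $n$ rewards. By B1, $\rho(\theta,\lambda)<1$ for $\theta\ne\lambda$. Markov's inequality gives

$$P_\theta\{L_n(\lambda)\ge L_n(\theta)\}\le\rho(\theta,\lambda)^n.\tag{8}$$

**Lemma 1.** (a) The law of a reward is continuous in $\theta$ in total variation. For each $w>0$ there is a function $V_w\ge0$ with $\sup_{|\theta|\le w}E_\theta V_w^2<\infty$ and

$$|\log f(x,\theta)-\log f(x,\lambda)|\le|\theta-\lambda|\,V_w(x),\qquad\theta,\lambda\in[-w,w].$$

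(b) $I$ is jointly continuous, and $I(\theta,\lambda)$ is nondecreasing in $\lambda\ge\theta$. On $[-w,w]^2$ it is Lipschitz in $\lambda$ with a constant $M_w$.

(c) There is a sequence $\varepsilon_k$ as in (5).

*Proof.* (a) A finite concave function is continuous, so Scheffé's lemma gives the first claim. By concavity we may take

$$V_w(x)=\Big|\log\frac{f(x,w+1)}{f(x,w)}\Big|+\Big|\log\frac{f(x,-w)}{f(x,-w-1)}\Big|,$$

whose second moments are bounded by B3.

(b) The Lipschitz bound follows from (a). So does joint continuity, because convergence in total variation with bounded second moments implies convergence of expectations. Monotonicity holds because $I(\theta,\cdot)$ is convex with its minimum at $\theta$.

(c) By continuity, $\rho_r=\max_{|\theta|\le r}\max_\pm\rho(\theta,\theta\pm1/r)<1$. Let positive integers $r_k\le k$ increase to infinity so slowly that $2\rho_{r_k}^{2^k}\le4^{-k}$ for large $k$. Put $\varepsilon_k=1/r_k$. If $|\theta|\le r_k$ and $|\hat\theta_k-\theta|>\varepsilon_k$, concavity forces $L_{2^k}(\theta\pm\varepsilon_k)\ge L_{2^k}(\theta)$ for one of the signs. Now use (8). ∎

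Let $\theta^*_A$ be the $m$th largest parameter in $A$. Let $\Omega_k(A)$ be the event that $|\hat\theta_k^i-\theta_i|\le\varepsilon_k$ for all $i\in A$. Its complement has probability $O(4^{-k})$, and

$$\theta_A^*-2\varepsilon_k\le\tilde\theta_A(k)\le\theta_A^*\quad\text{on }\Omega_k(A).\tag{9}$$

For any clock and fixed $d\in(0,1]$, Markov's inequality and (3) give $P_C\{G_A(t)<(1-d)\log t\}=O(t^{-d/2})$. Hence

$$E_C\max\{G_A(t),(1-d)\log t\}=E_CG_A(t)+o(1).\tag{10}$$

**Lemma 2.** Given $\kappa$ and clocks $G^1,G^2,\dots$, there is a clock $G$ such that, for each $r$, $A$ and $C$, we have $E_CG_A(t)\le E_CG^r_A(t)-\kappa(t)$ for all large $t$.

*Proof.* Put $H_A(t)=\inf_{r\ge1}\max\{G^r_A(t),(1-1/r)\log t\}$. For every $r_0$,

$$e^{-H_A(t)}\le\sum_{r\le r_0}e^{-G^r_A(t)}+t^{-1+1/r_0},$$

so $H$ is a clock. By (10), $E_CH_A(t)\le E_CG_A^r(t)+o(1)$ for each $r$.

Choose a nonincreasing $\beta(t)\to0$ in $[0,1]$ with $\beta(t)\log t\ge2\kappa(t)+2$ for large $t$. Then $G=(1-\beta)H$ is a clock. Since $E_CH_A(t)\ge\frac12\log t$ eventually, we get $E_CG_A(t)\le E_CH_A(t)-\kappa(t)-1$ eventually. ∎

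**Lemma 3.** Let $Y_1,Y_2,\dots$ be iid with mean $a>0$ and $EY_1^2\le v^2$. Let $\sigma$ be the first $n\ge1$ at which $Z_n=Y_1+\dots+Y_n\ge b$, where $b\ge0$. Then

$$E\sigma\le\|\sigma\|_2\le\frac ba+\frac{2v}{a}\sqrt{\frac ba}+\frac{4v^2}{a^2}.$$

*Proof.* The drift is positive, so $E\sigma<\infty$. Wald's identities give $E(Z_\sigma-a\sigma)^2\le v^2E\sigma$ and $EY_\sigma^2\le E\sum_{n\le\sigma}Y_n^2\le v^2E\sigma$. Since $0\le Z_\sigma\le b+|Y_\sigma|$,

$$a\|\sigma\|_2\le b+2v\sqrt{E\sigma}\le b+2v\|\sigma\|_2^{1/2}.$$

Thus $\|\sigma\|_2$ is finite and $\|\sigma\|_2^{1/2}\le\sqrt{b/a}+2v/a$. Substitute this in the right side. ∎

## Proof of the lower bound

If arm $j$ lies in every optimal set of a configuration $C'$, each omission of $j$ costs at least a fixed positive amount. A uniformly good rule therefore has

$$P_{C'}\{T^j(s)\le s/2\}=O(s^{-1+\alpha})\quad\text{for every }\alpha>0.\tag{11}$$

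*Construction.* Fix $A$ and write $X^A$ for the reward sequences of its arms. For a vector $\eta=(\eta_j)_{j\notin A}$, let $n_j(s,\eta)$ be the conditional expectation of $T^j(s)$ given $X^A$, when $\Phi$ is used and the other arms have parameters $\eta$.

This quantity is obtained by integrating out the other arms and the randomization, so it does not involve the parameters of $A$. It depends only on the first $s$ rewards of each arm in $A$. It is nondecreasing in $s$ and, by Lemma 1(a), continuous in $\eta$.

For an integer $r\ge1$ and $s\ge2$, put $k=\lfloor\log_2s\rfloor$ and $\tilde\theta=\tilde\theta_A(k)$. Call $\eta$ *feasible* if

$$-r<\eta_j<\tilde\theta\quad\text{and}\quad n_j(s,\eta)<r\log s\qquad\text{for all }j\notin A.$$

With $\inf\emptyset=\infty$, define $g^r(1)=0$ and

$$g^r(s)=\min\Big\{\log s,\ \inf_{\eta\text{ feasible}}\ \min_{j\notin A}\ n_j(s,\eta)I(\eta_j,\tilde\theta)\Big\},\qquad G^r_A(t)=\max_{s\le t}g^r(s).$$

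The feasible set is open and the expression is continuous in $\eta$. The infimum may thus be taken over rational vectors, so it is measurable.

*Each $G^r$ is a clock.* Only (3) needs proof. Fix the parameters of $A$ and a number $\alpha\in(0,1)$. Put $M=M_w$ with $w=r+|\theta_A^*|+1$. If $\theta_A^*\le-r$, then $g^r(s)=\log s$ on $\Omega_k(A)$ and (3) is immediate. Otherwise choose a finite set $\Gamma\subset[-r,\theta_A^*]$ within distance $\alpha$ of every point of that interval.

Consider the finitely many pairs $(j,\eta')$ in which $\eta'_j=\theta_A^*+\alpha$ and the other coordinates of $\eta'$ lie in $\Gamma$. In each resulting configuration, at most $m-1$ arms other than $j$ have parameters above $\theta_A^*$. Hence $j$ lies in every optimal set. Let $Q(s)$ be the sum over these pairs of $P_{\eta'}\{T^j(s)\le s/2\mid X^A\}$. By (11), $EQ(s)=O(s^{-1+\alpha})$.

Take $s$ so large that $2\varepsilon_k\le\alpha$, and suppose $\Omega_k(A)$ occurs. Given a feasible $\eta$ and $j\notin A$, choose a pair $(j,\eta')$ with $|\eta_i'-\eta_i|\le\alpha$ for $i\ne j$. By the chain rule, the divergence between the conditional laws of the first $s$ steps under $\eta$ and $\eta'$ is

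$$D=\sum_{i\notin A}n_i(s,\eta)I(\eta_i,\eta_i')\le n_j(s,\eta)I(\eta_j,\tilde\theta)+2\alpha MNr\log s.$$

The inequality uses (9) and Lemma 1(b).

The Bretagnolle–Huber inequality [8, Theorem 14.2] says that two laws $P,P'$ at divergence $D$ satisfy $P(B)+P'(B^c)\ge\frac12e^{-D}$ for every event $B$. Take $B=\{T^j(s)>s/2\}$, whose conditional probability under $\eta$ is at most $2r(\log s)/s$. We obtain

$$e^{-n_j(s,\eta)I(\eta_j,\tilde\theta)}\le2s^{2\alpha MNr}\Big(Q(s)+\frac{2r\log s}{s}\Big).$$

The right side does not depend on $\eta$ or $j$. Therefore

$$Ee^{-g^r(s)}\le\frac1s+P(\Omega_k(A)^c)+O(s^{-1+\alpha+2\alpha MNr}).$$

Here $P(\Omega_k(A)^c)=O(s^{-2})$, and $M$ does not depend on $\alpha$. Since $\alpha$ is arbitrary and $G_A^r\ge g^r$, (3) follows.

*The clocks bound the regret.* Let $C$ be proper, let $A=A(C)$, and let $\eta$ be the true parameters of the worst arms. Choose $r$ so that $\theta_j>-r$ and $r\Delta_j\ge c(C)$ for every worst $j$. Choose $k_0$ so that $\theta_j<\theta^*-2\varepsilon_{k_0}$ for every worst $j$. Put

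$$W(t)=\sum_{j\notin A}\Delta_j\,n_j(t,\eta).$$

By (1), $EW(t)\le R(t,C,\Phi)$.

Let $s\le t$, and suppose that $k=\lfloor\log_2s\rfloor\ge k_0$ and that $\Omega_k(A)$ occurs. If $\eta$ is not feasible, then some $n_j(s,\eta)\ge r\log s$, and so $W(t)\ge c(C)\log s$. If $\eta$ is feasible, then (9) and Lemma 1(b) give $g^r(s)\le n_j(t,\eta)I(\theta_j,\theta^*)$ for every worst $j$. In both cases $c(C)g^r(s)\le W(t)$.

For the remaining $s$ use $g^r(s)\le\log s\le k+1$. This gives

$$G_A^r(t)\le\frac{W(t)}{c(C)}+k_0+\sum_k(k+1)\mathbf 1_{\Omega_k(A)^c}.$$

The sum has finite expectation, so $c(C)E_CG^r_A(t)\le R(t,C,\Phi)+O(1)$. Lemma 2, applied to $G^1,G^2,\dots$ with $\kappa(t)=\sqrt{\log t}$, yields one clock that satisfies (4) at every proper $C$. This proves Theorem 1. ∎

## Analysis of the rule

Put $\delta_k=1/k+2\varepsilon_k$, $K=\lfloor\log_2t\rfloor$, $h=\lceil\sqrt K\rceil$ and $e(t)=K\delta_h$. The function $e$ is $o(\log t)$, depends on neither $C$ nor $G$, and satisfies $\sqrt K=O(e(t))$. We first prove that, for every clock $G$ and every proper $C$,

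$$R(t,C,\Psi(G))\le c(C)\,E_CG_{A(C)}(t)+O(e(t)).\tag{12}$$

Implied constants may depend on $C$ and $G$. Stage $k$ starts after time $2^k$ and lasts at most $2N2^k$ steps. In particular, only stages $k\le K$ contribute by time $t$.

*Wrong dismissals.* Fix any $C$, a set $A$, and $j\notin A$ with $d=\theta_j-\theta_A^*\ge0$. Condition on $X^A$ and suppose $\Omega_k(A)$ occurs. Write $\tilde\theta=\tilde\theta_A(k)$ and $b=b_{k,A}(u)$. By (9), $\theta_j-\tilde\theta\ge d$.

If the inequality in (6) holds for $n$ and $u$, concavity gives $\log L_n(\tilde\theta)-\log L_n(\theta_j)\ge db/u$. Hence

$$\frac{L_n(\tilde\theta-u)}{L_n(\theta_j)}\ge e^{(1+d/u)b}.$$

The left side is a nonnegative martingale with mean one. So for each $u$, the conditional probability that this ever happens is at most $e^{-(1+d/u)b}$. There are three cases.

- If $d=0$, this bound is at most $k^{-4}2^{-k/2}$.
- If $d>0$ and $u\ge1/d$, then $(1+d/u)\frac{1+u^2}{2+u^2}\ge1$, and the bound is at most $k^{-4}2^{-k}$.
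- If $d>0$ and $u<1/d$, then $d/u\ge d^2$, and the bound is at most $k^{-4}2^{-d^2k/2}e^{-G_A(2^k)}$. By (3) its expectation is $O(k^{-4}2^{-k})$.

Let $F_k$ be the event that all $N$ estimates $\hat\theta^i_k$ are within $\varepsilon_k$ of the truth and that $\tau(k,A,j)=\infty$ whenever $j\notin A$ and $\theta_j>\theta_A^*$. Define $F_k'$ in the same way with $\theta_j\ge\theta_A^*$. These events refer to the complete reward sequences, whether observed or not. Summing over the $k^2$ values of $u$ and the finitely many pairs $(A,j)$ gives

$$P(F_k^c)=O(k^{-2}2^{-k}),\qquad P((F'_k)^c)=O(2^{-k/2}).\tag{13}$$

*Regular stages.* Choose $k_0$ so that $4\varepsilon_{k_0}$ is less than every nonzero difference $|\theta_i-\theta_j|$. Let $k\ge k_0$.

On $F_k$, every dismissed arm has parameter at most $\theta^*_{A_k}$, so the remaining arms contain an optimal set. Their ranking respects all strict inequalities between parameters. Thus $A_{k+1}$ consists exactly of the remaining arms with parameter at least $\theta^*$, and every set selected in step 3 is optimal. On $F_k'$ no arm of $A(C)$ is dismissed, so $A_{k+1}=A(C)$.

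Call a stage $k>k_0$ *regular* if $F_{k-1}\cap F_k$ occurs. By (13), all other stages together contribute $O(1)$ to the regret. In a regular stage, $A_k$ contains an optimal set. The only loss is then $\Delta_j$ for each selection of a worst arm $j$ in step 1. In particular, the regret is bounded if $C$ is not proper.

*Selections of a worst arm.* Fix a worst arm $j$. Put $V=V_w$ with $w=2+\max_i|\theta_i|$. Let $\sigma(\delta,b)$ be the first passage time over $b$ of the random walk with increments

$$\log\frac{f(X^j(n),\theta_j)}{f(X^j(n),\theta^*)}-\delta V(X^j(n)).$$

It is nondecreasing in $\delta$ and $b$. Enlarge $k_0$ so that $k_0\ge\theta^*-\theta_j$ and the drift is at least $I(\theta_j,\theta^*)/2$ for $\delta\le\delta_{k_0}$.

In a regular stage $\theta^*_{A_k}=\theta^*$. By (9), the grid in (6) contains a point $u\le\bar u:=\theta^*-\theta_j+1$ with $|\tilde\theta_{A_k}(k)-u-\theta_j|\le1/k$. For this $u$, Lemma 1(a) shows that each summand in (6) is at least the above increment with $\delta=\delta_k$. Therefore

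$$\tau(k,A_k,j)\le\sigma\big(\delta_k,b_{k,A_k}(\bar u)\big).$$

Step 1 reuses old observations. So the total number of its selections of $j$, over any collection of stages, is at most the largest $\tau(k,A_k,j)$ in that collection.

The regular stages with $k\le h$ thus account for at most $\sigma(\delta_{k_0},x_h+4\log h)$ selections. By Lemma 3 the mean of this is $O(h)$.

For the regular stages with $h<k\le K$, put $F'=\bigcap_{k\ge h}F_k'$. Off $F'$, the count is at most $\sigma(\delta_h,x_K+4\log K)$, whose $L^2$ norm is $O(K)$. By (13) and the Cauchy–Schwarz inequality, this part contributes $O(K2^{-h/4})=O(1)$.

On $F'$, all these stages have $A_k=A(C)$. Since the clock is nondecreasing, the count is at most $\sigma(\delta_h,b^*)$, where $b^*=b_{K,A(C)}(\bar u)$. The threshold $b^*$ is independent of arm $j$ and is at most $x_K+4\log K$. By (10), $Eb^*\le EG_{A(C)}(t)+O(\log K)$. Applying Lemma 3 conditionally on $b^*$ gives

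$$E\sigma(\delta_h,b^*)\le\frac{Eb^*}{I(\theta_j,\theta^*)-\delta_hE_{\theta_j}V}+O(\sqrt K)\le\frac{EG_{A(C)}(t)}{I(\theta_j,\theta^*)}+O(e(t)).$$

Multiplying by $\Delta_j$ and summing over the worst arms proves (12).

*Proof of Theorem 2.* Put $\kappa'(t)=\sqrt{(e(t)+\kappa(t))\log t}$. Then $\kappa'=o(\log t)$ and $e+\kappa=o(\kappa')$. Lemma 2 gives a clock $G'$ with $E_CG'_A(t)\le E_CG_A(t)-\kappa'(t)$ eventually. Now (12) for $G'$ gives the stated inequality. The rule is therefore uniformly good, and it is efficient by Theorem 1 and $G_A(t)\le\log t$. ∎

*Proof of the Corollary.* Theorem 1 gives a clock for each $\Phi_i$. Combine these clocks by Lemma 2 and apply Theorem 2. ∎

## A rule whose saving cannot be multiplied

We construct a clock that pauses when one arm appears to have a prescribed parameter $\xi_p$ near a rational number. Each pause starts at about the earliest time at which the two parameters can be distinguished. A rule with a substantially larger saving would have to start before that time.

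*The clock.* Enumerate the rationals as $q_1,q_2,\dots$. Let $i(1),i(2),\dots$ contain every positive integer infinitely often. For each $p$, write $q=q_{i(p)}$ and choose an integer $k_p>2k_{p-1}$, where $k_1\ge2$. Put

$$s_p=2^{k_p},\qquad t_p=\lfloor s_p^{1+1/i(p)}\rfloor.$$

Take $k_p$ so large that (5) applies with $k=k_p$ on $[q,q+1]$, and that some $\xi_p\in(q,q+1/p]$ satisfies

$$\rho(q,\xi_p)^{s_p}=e^{-k_p^2}.\tag{14}$$

Such a point exists for large $k_p$ by continuity, because $\rho(q,q)=1>\rho(q,q+1/p)$. The intervals $[s_p,t_p]$ are disjoint.

For a set $A$, let $a$ be its smallest label. Let $D_p$ be the event that the first $s_p$ rewards of arm $a$ satisfy

$$L_{s_p}(\xi_p)\ge L_{s_p}(q)\quad\text{and}\quad|\hat\theta^a_{k_p}-q|\le1/p+\varepsilon_{k_p}.$$

Set $G_A(t)=\log s_p$ if $s_p\le t\le t_p$ and $D_p$ occurs. In all other cases set $G_A(t)=\log t$.

By (5), (8) and (14), $P_{\xi_p}(D_p)\to1$. On the other hand, for fixed $\theta$ and $i$,

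$$P_\theta(D_p)\le s_p^{-2}\quad\text{for all large }p\text{ with }i(p)=i.\tag{15}$$

This follows from (8) and (14) if $\theta=q_i$, and from (5) otherwise.

For $s_p\le t\le t_p$ we have $tEe^{-G_A(t)}\le1+(t/s_p)P_{\theta_a}(D_p)$. Fix $\alpha>0$. If $i(p)\ge1/\alpha$, then $t/s_p\le t^\alpha$. For the finitely many smaller values of $i(p)$, (15) and $t\le s_p^2$ make the last term at most one for large $p$. So (3) holds, and $G$ is a clock.

Let $\Phi^*$ be given by Theorem 2 with this clock and $\kappa(t)=\sqrt{\log t}$. At every proper $C$, for all large $t$,

$$S(t,C,\Phi^*)\ge S_0(t,C)+\sqrt{\log t},\qquad S_0(t,C):=c(C)\big[\log t-E_CG_{A(C)}(t)\big]\ge0.\tag{16}$$

*Proof of Theorem 3.* Let $\Psi$ be uniformly good. We use the version of (2) in probability [2,7]: for each worst arm $j$ and $\epsilon\in(0,1)$,

$$P_C\{T^j(t)\le n_t\}\to0,\qquad n_t=(1-\epsilon)\frac{\log t}{I(\theta_j,\theta^*)}.\tag{17}$$

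To verify it, raise $\theta_j$ to a value $\theta'>\theta^*$ with $(1-\epsilon)I(\theta_j,\theta')<(1-\epsilon/2)I(\theta_j,\theta^*)$. By the strong law, with $P_C$-probability tending to one, $L_n(\theta_j)/L_n(\theta')\le t^{1-\epsilon/2}$ for all $n\le n_t$. A change of measure and (11) then give (17).

Let $\mathcal O$ be the dense open set of configurations with distinct parameters. On $\mathcal O$ the set $A(C)$ is locally constant, and Lemma 1 shows that $S(t,\cdot,\Psi)$ and $S_0(t,\cdot)$ are continuous. For rational $\gamma>0$ and an integer $t_0$, the set

$$\mathcal C(\gamma,t_0)=\{C\in\mathcal O:\ S(t,C,\Psi)\ge(1+\gamma)S_0(t,C)\text{ for all }t\ge t_0\}$$

is therefore closed in $\mathcal O$. By (16), these countably many sets cover all $C\in\mathcal O$ at which (7) fails. It suffices to prove that none of them contains a ball.

Suppose one does, and shrink the ball so that $A(C)=A$ on it. Let $a$ be the smallest label in $A$. Choose $C$ in the open ball with $\theta_a=q_i$ rational. Let $p\to\infty$ with $i(p)=i$, and obtain $C_p$ from $C$ by replacing $\theta_a$ with $\xi_p$. Then $C_p\to C$, so $C_p$ is eventually in the ball.

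Since $P_{\xi_p}(D_p)\to1$, we have $S_0(t_p,C_p)=(c(C)/i+o(1))\log s_p$. Also $\log t_p=(1+1/i+o(1))\log s_p$. Membership in $\mathcal C(\gamma,t_0)$ therefore gives

$$R(t_p,C_p,\Psi)\le c(C)\big(1-\gamma/i+o(1)\big)\log s_p.\tag{18}$$

Now put $z_p=\lfloor s_p/k_p^3\rfloor$, so that $\log z_p\sim\log s_p$. By (14), the total variation distance between the laws of the first $z_p$ steps under $C$ and $C_p$ is at most

$$\sqrt{1-\rho(q_i,\xi_p)^{2z_p}}\le\sqrt{1-e^{-2/k_p}}\to0.$$

By (17), with $P_{C_p}$-probability tending to one, every worst arm has $T^j(z_p)>(1-\epsilon)(\log z_p)/I(\theta_j,\theta^*)$. The gaps at $C_p$ converge to those at $C$, and $\epsilon$ is arbitrary. Hence

$$R(t_p,C_p,\Psi)\ge R(z_p,C_p,\Psi)\ge(c(C)-o(1))\log s_p.$$

This contradicts (18). ∎

## Final remarks

Random clocks are needed only because every proper $C$ is retained. Fix a prior distribution on $C$ and a uniformly good rule. By (2), the positive part of $S(t,C,\Phi)/\log t$ tends to zero pointwise. Egorov's theorem and a diagonal choice then give one $\kappa=o(\log t)$ that eventually bounds the saving at almost every $C$. Theorem 3 shows that "almost every" cannot be replaced by "every". The distinction drawn in [1] between Bayesian and pointwise criteria thus reappears in the remainder.

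The results are asymptotic and are not uniform in $C$. We give no bound on the time from which the improvement holds, and no efficient method of computing the clock of a given rule. The restriction to proper configurations is necessary in the Corollary, since the rule of Theorem 2 has bounded regret at the others.

Condition B3 makes the error in (12) of a single order $e(t)$ for all $C$. We do not know whether the Corollary holds under A1–A6 of [1] alone.
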